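# Quantum Chaining for Robust Inner Minimization with Near-Optimal Query Complexity on Lipschitz Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Bellman backup minimizes an expected return over an uncertainty set. The QRIM routine of Lee, Kim and Yoon does this with $\tilde O(\sqrt N/\varepsilon)$ quantum queries for $N$ candidates, so a grid over $d$ Lipschitz parameters costs $\tilde O(\varepsilon^{-1-d/2})$. Often, however, the candidates are known perturbations of one unknown source of randomness. A classical learner can then reuse its samples and needs only $O(\varepsilon^{-2})$ of them. We ask: *how many uncertain parameters can a backup have before it loses the quadratic quantum speed-up?* The answer is four. For every fixed $d$, the quantum query complexity is
$$\tilde\Theta\big(\varepsilon^{-\max\{1,\;2d/(d+4)\}}\big).$$
More generally, we determine the complexity for every compact metric uncertainty set, up to logarithmic factors, from its covering numbers. Our algorithm, quantum chained inner minimization (QCIM), searches all scales together and is built from a branching process of complex reweightings of the source.

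## 1. Introduction

Robust reinforcement learning evaluates an action under the least favorable model in an uncertainty set $\mathcal U$. Lee, Kim and Yoon (2026) accelerate this inner minimization by placing amplitude estimation inside quantum minimum finding. Their Appendix C.6 handles a Lipschitz continuum of models by discretizing it.

Discretization treats neighboring models as unrelated. Consider a cart-pole with known equations of motion, an unknown disturbance law, and uncertain length, mass and two damping coefficients. One sampled disturbance can be replayed under every parameter setting, so $O(\varepsilon^{-2})$ classical samples suffice. QRIM on the four-dimensional grid uses about $\varepsilon^{-3}$ queries. We show that $\tilde O(\varepsilon^{-1})$ quantum queries suffice, which is essentially the cost of evaluating one model.

*Table 1.* Queries to the source for $\mathcal U=[0,1]^d$, up to logarithmic factors.

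| Method | Fixed $d$ | $d=4$ | $d=8$ |
|---|---|---|---|
| QRIM on a grid | $\varepsilon^{-1-d/2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-5}$ |
| Classical sample reuse | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Quantum mean estimation by scale (Section 2.2) | $\varepsilon^{-\max\{1,2d/(d+2)\}}$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-8/5}$ |
| **QCIM and our lower bound** | $\varepsilon^{-\max\{1,2d/(d+4)\}}$ | $\varepsilon^{-1}$ | $\varepsilon^{-4/3}$ |

The paper makes three contributions.

- We prove a quantum chaining bound, in which a scale $r$ with covering number $N(r)$ costs about $rN(r)^{1/4}/\varepsilon$ queries.
- We show that, on every compact metric space, taking the cheaper of this cost and classical sampling at each scale is optimal up to logarithms.
- We deduce that the full quadratic speed-up holds exactly for $d\le4$, and that a smaller polynomial speed-up remains in every fixed dimension.

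## 2. Related Work

### 2.1. Robust reinforcement learning

Robust Bellman operators for rectangular uncertainty are due to Iyengar (2005) and Nilim and El Ghaoui (2005). Classical sample reuse over a parameter space is governed by chaining (Dudley, 1967). Multiscale decompositions also appear in classical and quantum parametric integration (Heinrich and Sindambiwe, 1999; Wiegand, 2006), where each query evaluates the integrand at one parameter.

### 2.2. Quantum estimation and search

For $N$ separate sampling oracles, Bae (2026) gives the tight bound $\Theta(\sqrt N/\varepsilon)$. For a shared source, Cornelissen, Hamoudi and Jerbi (2022) estimate all $N$ bounded means with $\tilde O(\sqrt N/\varepsilon)$ queries. Applying their estimator or classical sampling to the increments at scale $r$ costs $\min\{r^{1-d/2}/\varepsilon,\ r^2/\varepsilon^2\}$. This gives the third row of Table 1, the best bound we know how to obtain from published results.

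Preparing many partial certificates in advance is an idea from Belovs's $k$-distinctness algorithm (2012). A similar fourth root occurs in Sherstov's polynomial for surjectivity (2018). Our conversion of a certificate into an algorithm adapts the dual adversary method (Lee et al., 2011; Belovs, 2015), and our branching argument is a spine decomposition (Lyons, Pemantle and Peres, 1995).

The lower bound is a negative-weight adversary argument (Høyer, Lee and Špalek, 2007). It decomposes the state over subsets of input positions, in the spirit of Belovs and Špalek (2013), Zhandry (2019) and Belovs (2026).

## 3. Preliminaries

### 3.1. Robust backups with a shared source

Fix a state, an action and a value function, and normalize the one-step return to $[0,1]$. Let $(\mathcal U,\rho)$ be a compact metric space of diameter at most $1$. Write $N(r)$ for the least number of closed balls of radius $r$ that cover it.

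**Definition 3.1** (Shared-source environment). There is an unknown distribution $P$ on a finite set $\mathcal X$, and a known return $f:\mathcal U\times\mathcal X\to[0,1]$ satisfying
$$|f(u,x)-f(u',x)|\le\rho(u,u').$$
The robust backup is $g^*=\min_u g(u)$, where $g(u)=\mathbb E_{x\sim P}f(u,x)$. A query is a possibly controlled call to a unitary
$$U_P:|0\rangle\mapsto\sum_x\sqrt{P(x)}\,|x\rangle$$
or to its inverse.

For example, $x$ may be a disturbance, or a nominal next state to which model $u$ applies a known perturbation.

Let $Q(\mathcal U,\varepsilon)$ be the least number of queries that suffices, for every $\mathcal X$, $f$ and $U_P$, to estimate $g^*$ within $\varepsilon$ with probability $2/3$. Throughout, $\varepsilon\le1/4$.

### 3.2. Basic propositions

**Proposition 3.2** (Effective spectral gap; Lee et al., 2011). *Let $\Pi,\Lambda$ be orthogonal projections. Let $P_\vartheta$ be the spectral projection of $\mathsf W=(2\Pi-I)(2\Lambda-I)$ onto phases in $[-\vartheta,\vartheta]$. If $\Lambda y=0$, then $\|P_\vartheta\Pi y\|\le\vartheta\|y\|/2$.*

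This holds in any Hilbert space, since $(I-\mathsf W)y=2\Pi y$.

**Proposition 3.3** (Mecke equation; Last and Penrose, 2017). *For a Poisson process $\Xi$ with finite intensity $\mu$, and whenever either side converges absolutely,*
$$\mathbb E\sum_{y\in\Xi}F(y,\Xi)=\int\mathbb E F(y,\Xi+\delta_y)\,\mu(dy).$$

## 4. Methodology

Consider a tree with root $o$, with $H$ levels, and with all its $M$ leaves on the last level. Each node $v$ carries a known real function $X_v$ on $\mathcal X$ and a bound $r_v>0$ with $|X_v|\le r_v$. Each leaf has a known offset $c_v$ and a value
$$G_v(P)=c_v+\sum_{w\text{ on the path from }o\text{ to }v}\mathbb E_PX_w.$$
Define recursively
$$t_v=r_v^2+\Big(\sum_{w\text{ child of }v}t_w^2\Big)^{1/2}.\tag{1}$$

**Proposition 4.1** (Tree test). *For any $\theta$ and $\eta>0$, a bounded-error quantum algorithm accepts if $\min_vG_v\le\theta$ and rejects if $\min_vG_v\ge\theta+\eta$, using*
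$$O\big(1+H^2L^{3/2}\sqrt{t_o}/\eta\big)\ \text{queries},\qquad L=O\big(\log(2MH(1+\sqrt{t_o}/\eta))\big).$$

Appendices A.1–A.4 give the proof.

### 4.1. Main algorithm

**Algorithm 1** (QCIM).

1. Let $J$ be the largest integer $k\ge0$ with $N(2^{-k})^{1/4}\le2^{-k}/\varepsilon$.
2. Choose minimum $2^{-k}$-nets for $0\le k\le J$. Join each point to a nearest point of the preceding net. Set $X_o=f(o,\cdot)$ and $X_v=f(v,\cdot)-f(\mathrm{parent}(v),\cdot)$.
3. Assign each point $u$ of a minimum $\varepsilon/4$-net to a nearest level-$J$ point $v(u)$. Estimate all differences $g(u)-g(v(u))$ within $\varepsilon/8$ from one batch of classical samples.
4. Let $c_v$ be the smallest estimate assigned to $v$. Delete branches with no assigned point.
5. Use the tree test to bisect first on the minimum value and then on the set of leaves. Return the value and the point attaining the final leaf's offset.

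### 4.2. Inner minimization: the tree test

First consider $N$ leaves attached directly to the root. Activate each with probability $N^{-1/2}$, and give each active function a complex Gaussian coefficient of size about $1/\varepsilon$. Cancellation makes the sum have size $N^{1/4}/\varepsilon$. The worst leaf is active with amplitude $N^{-1/4}$, so exploiting it also costs $N^{1/4}/\varepsilon$.

This single-scale routine is not enough for a Lipschitz family. One could estimate all scales above $a$, sample all scales below $b$, and apply the routine between them. The cost is
$$a^{1-d/2}/\varepsilon+ab^{-d/4}/\varepsilon+b^2/\varepsilon^2,$$
which gives only the exponent $(2d+4)/(d+6)$ for $d\ge2$. The difficulty is that a fine cell's value depends on coarse offsets that are too numerous to estimate.

QCIM therefore activates cells in families: a cell is active only if its parent is. Under the weights (1), a rarely active cell has a correspondingly cheap family. The two effects cancel at every depth, as equation (6) shows.

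### 4.3. Outer maximization interface

QCIM returns an $\varepsilon$-accurate backup, so it can replace QRIM in the outer learner. With coherent access to $A$ actions, $O(\sqrt A)$ calls select a $2\varepsilon$-optimal action, by Corollary 2.3 of Bae (2026).

### 4.4. Computational complexity

Define
$$\mathcal C(\mathcal U,\varepsilon)=\sup_{\varepsilon\le r\le1}\ \min\Big\{\frac{r\,N(r)^{1/4}}{\varepsilon},\ \frac{r^2}{\varepsilon^2}\Big\}.$$

**Theorem 4.2** (Per-call query complexity). *For every $(\mathcal U,\rho)$ as above, with universal constants,*
$$\Omega\Big(\frac{\mathcal C(\mathcal U,\varepsilon)}{\log(1/\varepsilon)}\Big)\le Q(\mathcal U,\varepsilon)\le O\Big(\mathcal C(\mathcal U,\varepsilon)\big[\operatorname{polylog}(1/\varepsilon)+\log N(\varepsilon/4)\big]\Big).$$
*QCIM attains the upper bound and also returns $u$ with $g(u)\le g^*+\varepsilon$.*

The upper bound is proved in Appendix A.5 and the lower bound in Appendix A.6.

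**Corollary 4.3** (Four parameters). *For fixed $d$ and the maximum norm,*
$$Q([0,1]^d,\varepsilon)=\tilde\Theta\big(\varepsilon^{-\max\{1,2d/(d+4)\}}\big).$$

*Proof.* Here $N(r)=\Theta(r^{-d})$. For $d\le4$, the supremum has order $1/\varepsilon$, its value at $r=1$. For $d>4$, the terms $r^{1-d/4}/\varepsilon$ and $r^2/\varepsilon^2$ cross at $r=\varepsilon^{4/(d+4)}$. ∎

## 5. Limitation

We count queries to the unknown source only. Evaluations of $f$ are free, and we give no gate-efficient implementation of the tree test. We also assume a shared source and Lipschitz continuity for each outcome. This is stronger than the continuity in expectation assumed by Lee, Kim and Yoon, so our result is consistent with the lower bound for unrelated simulators. Finally, the gap $\log N(\varepsilon/4)$ in Theorem 4.2 can be large for infinite-dimensional uncertainty sets.

## 6. Conclusion

With a shared source, the quantum cost of a robust backup is governed by fourth roots of covering numbers. Up to four Lipschitz parameters add only polylogarithmic overhead to the cost of evaluating one model. Beyond four, the optimal exponent is $2d/(d+4)$, which approaches the classical exponent as $d$ grows.

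## A. Proofs

We identify a distribution with its real unit vector of amplitudes. In A.1–A.4, $\psi$ denotes an input to be rejected and $\phi$ an input to be accepted. Inner products are conjugate-linear in the first argument.

For a kernel $\kappa(\psi,\phi)$, let $\gamma_2(\kappa)$ be the infimum of $\sup\|b_\psi\|\cdot\sup\|w_\phi\|$ over factorizations $\kappa=\langle b_\psi,w_\phi\rangle$. Direct sums and tensor products show that $\gamma_2$ is subadditive and submultiplicative under pointwise products. The Gaussian kernel $e^{-\|y-y'\|^2}$ equals $\langle\Gamma(y),\Gamma(y')\rangle$ for unit vectors $\Gamma(y)$, so its norm is at most $1$.

### A.1. From a certificate to an algorithm

**Lemma A.1.** *Suppose that, for all pairs $\psi,\phi$,*
$$1=\langle a_\psi\otimes(\psi-\phi),W_\phi\rangle+\langle b_\psi,w_\phi\rangle,\tag{2}$$
*where $\|a_\psi\|,\|b_\psi\|\le1$, $\|W_\phi\|\le R$ and $\|w_\phi\|\le1/10$. Then $O(R+1)$ queries distinguish the two classes.*

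*Proof.* Place the $a$'s, the $b$'s and a new unit vector $\mathbf e$ in orthogonal summands, and put $v_\psi=\mathbf e+a_\psi+b_\psi$. Adjoin a basis vector $\bot$ to the sample register and write $\tilde\chi=\bot+\chi$.

Let $\Lambda$ project onto the closed span of all $v_\psi\otimes\tilde\psi$. This projection is known. For the actual input $\chi$, put
$$\Pi=I\otimes|\tilde\chi\rangle\langle\tilde\chi|/2,\qquad s=\mathbf e\otimes\tilde\chi/\sqrt2.$$
Preparing $s$ and applying $\mathsf W=(2\Pi-I)(2\Lambda-I)$ each take $O(1)$ queries.

If $\chi=\psi$, then $\mathsf W$ fixes $v_\psi\otimes\tilde\psi$. Hence $s$ has weight at least $1/3$ on phase zero.

If $\chi=\phi$, set
$$y=\big(\mathbf e-w_\phi+(I\otimes\langle\phi|)W_\phi\big)\otimes\bot-W_\phi.$$
Equation (2) says that $\Lambda y=0$. Also $\|y\|\le\sqrt2(R+1)$ and $s=\sqrt2\,\Pi y+w_\phi\otimes\tilde\phi/\sqrt2$. For $\vartheta=1/(10(R+1))$, Proposition 3.2 gives $\|P_\vartheta s\|\le1/5$.

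A constant number of phase estimations, each with $O(1/\vartheta)$ steps, distinguishes these cases. The workspace can be made finite-dimensional, since every intermediate state is a polynomial in the finitely many oracle entries and their conjugates. ∎

### A.2. Complex reweightings

For $z\in\mathbb C^{\mathcal X}$, define unit vectors and their overlaps by
$$\Phi_z(\psi)=e^{i\sum_x\operatorname{Im}z(x)\psi_x^2}\ \Gamma\big(\sqrt{(\operatorname{Re}z)_+}\,\psi\big),$$
$$K(z)=\langle\Phi_z(\psi),\Phi_z(\phi)\rangle=\exp\Big(-\sum_x(\operatorname{Re}z(x))_+(\psi_x-\phi_x)^2-i\sum_x\operatorname{Im}z(x)(\psi_x^2-\phi_x^2)\Big).$$
Products of functions and vectors are coordinatewise, and scalars stand for constant functions. Below, $\tau$ is uniform on $[0,1]$ and independent of everything else.

Since $\|\psi-\phi\|^2=-2\langle\psi-\phi,\phi\rangle$, every $m\ge0$ satisfies
$$1-K(m)=-2\,\mathbb E\big[K(\tau m)\langle\psi-\phi,m\phi\rangle\big].\tag{3}$$

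**Lemma A.2.** *Let $Z$ be an integrable random function, independent of $z$, whose law is invariant under multiplication by complex numbers of modulus one. Put $z'=z+\tau Z$ and $\beta_x=\overline{Z(x)}\,\mathbf 1[\operatorname{Re}z'(x)<0]$. Then*
$$\mathbb EK(z+Z)-\mathbb EK(z)=2\,\mathbb E\big[K(z')\langle\psi-\phi,\bar Z\phi\rangle\big]+\mathrm{err},$$
*where $\gamma_2(\mathrm{err})\le4\max_x(\mathbb E|\beta_x|^2)^{1/2}$.*

*Proof.* Where $\operatorname{Re}z(x)\ne0$, differentiation gives
$$\frac{\partial K}{\partial\overline{z(x)}}=\Big[(\psi_x-\phi_x)\phi_x+\tfrac12\mathbf 1[\operatorname{Re}z(x)<0](\psi_x-\phi_x)^2\Big]K.$$
For fixed $z,Z$, the function $F(\zeta)=K(z+\zeta Z)$ is Lipschitz and is smooth off finitely many lines. In polar coordinates $\zeta=\tau e^{i\omega}$, we have $2e^{-i\omega}\partial_{\bar\zeta}=\partial_\tau+(i/\tau)\partial_\omega$. The angular derivative averages to zero, which gives the Cauchy–Pompeiu formula
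$$\mathbb E_\omega F(e^{i\omega})-F(0)=2\,\mathbb E_{\tau,\omega}\big[e^{-i\omega}\partial_{\bar\zeta}F(\tau e^{i\omega})\big].$$
Absorbing $e^{i\omega}$ into $Z$ proves the identity, with
$$\mathrm{err}=\mathbb E\Big[K(z')\sum_x\beta_x(\psi_x^2-2\psi_x\phi_x+\phi_x^2)\Big].$$

Factor each term in $L^2$ of the underlying probability space. For the first, multiply $\Phi_{z'}(\psi)$ by $\sum_x\bar\beta_x\psi_x^2$, and treat the third symmetrically. For the second, use $\Phi_{z'}(\psi)\otimes\psi$ and $\Phi_{z'}(\phi)\otimes\beta\phi$. Since $\psi^2$ and $\phi^2$ are probability vectors, each factorization has norm at most $\max_x(\mathbb E|\beta_x|^2)^{1/2}$. ∎

The main term has the form required by (2), and the direction $Z$ enters its last factor only through the accepted input $\phi$.

### A.3. The branching process

A particle at node $v$ has, independently for each child $w$ of $v$:

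- $\mathrm{Poisson}(t_w/t_v)$ *full* offspring at $w$, each with multiplier $1$;
- $\mathrm{Poisson}(t_w/(Ht_v))$ *partial* offspring at $w$, each with an independent multiplier uniform on $[0,1]$.

Offspring reproduce independently. Each particle $b$ also has an independent complex coefficient $\xi_b$, whose real and imaginary parts are independent $\mathcal N(0,\sigma^2)$ variables. For $b$ at $v$, define
$$Z_b=\xi_bX_v+\sum_{b'\text{ offspring of }b}\mathrm{multiplier}(b')\,Z_{b'}.$$

Write $Z_v$ for a function with this law. Let $S_v$ be the sum of $r_w^2$ over the particle and all its descendants, where $w$ is each one's node. The law of $Z_v$ is invariant under complex rotations. Given the genealogy and multipliers, $Z_v(x)$ is a centered complex Gaussian whose real and imaginary parts have variance at most $\sigma^2S_v$.

**Lemma A.3.** *For $\lambda=1/(e^2Ht_o)$, we have $\log\mathbb Ee^{\lambda S_v}\le e^2\lambda t_v\le1/H$. Consequently, $\mathbb E|Z_v(x)|^2\le2e^2\sigma^2t_v$.*

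*Proof.* Put $y_v=\log\mathbb Ee^{\lambda S_v}$. The compound Poisson formula gives
$$y_v=\lambda r_v^2+(1+1/H)\sum_{w\text{ child of }v}\frac{t_w}{t_v}(e^{y_w}-1).$$
We show by induction on the height $j$ of $v$ that $y_v\le(1+1/H)^{2j}\lambda t_v$. This bound is at most $e^2\lambda t_v\le1/H$, since $t_v\le t_o$. For a child $w$, it therefore gives $e^{y_w}-1\le(1+1/H)y_w$. The induction closes because (1) implies $r_v^2+\sum_wt_w^2/t_v\le t_v$. Finally, Jensen's inequality gives $\mathbb ES_v\le e^2t_v$. ∎

### A.4. The tree test (Proposition 4.1)

Take $L=C\log(2MH(1+\sqrt{t_o}/\eta))$ for a large constant $C$, and set
$$\sigma=\frac{\sqrt{2HL}}{\eta},\qquad D=\frac{\sigma}{\sqrt{2\lambda}}=\frac{eH\sqrt{Lt_o}}{\eta},\qquad m=4LD.$$
Assign to each accepted input $\phi$ one leaf $v$ with $G_v(\phi)\le\theta$. For now, restrict to the inputs assigned to a fixed leaf, with path $o=v_0,\dots,v_{H-1}=v$.

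Let $Z^{(0)},\dots,Z^{(H-1)}$ be independent, with $Z^{(k)}$ distributed as $Z_{v_k}$. Put $z_0=m$ and $z_{k+1}=z_k+Z^{(k)}$. Equation (3) and Lemma A.2 telescope to
$$1=-2\,\mathbb E\big[K(\tau m)\langle\psi-\phi,m\phi\rangle\big]-2\sum_{k=0}^{H-1}I_k+\Big(\mathbb EK(z_H)-\sum_k\mathrm{err}_k\Big),\tag{4}$$
where $I_k=\mathbb E\big[K(z_k+\tau Z^{(k)})\langle\psi-\phi,\overline{Z^{(k)}}\phi\rangle\big]$.

**The main terms.** We need a vector $a_\psi$ that does not depend on the leaf. Consider one branching process started at the root. For $k\ge1$, let $\mathcal B_k$ be its set of partial particles at $v_k$ whose proper ancestors are all full, counting the root as full. Put
$$Y_k=\frac{Ht_o}{t_{v_k}}\sum_{b\in\mathcal B_k}Z_b.$$

Apply Proposition 3.3 successively in generations $1,\dots,k$. Each application adds an independent family at the next node of the path. The first $k-1$ added families have multiplier $1$, and the last has multiplier $\tau$. The intensities multiply to $t_{v_k}/(Ht_o)$. Thus, for integrable $F$,
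$$\mathbb E\sum_{b\in\mathcal B_k}F(m+Z_o,Z_b)=\frac{t_{v_k}}{Ht_o}\,\mathbb EF(z_k+\tau Z^{(k)},Z^{(k)}).$$
In particular,
$$I_k=\mathbb E\big[K(m+Z_o)\langle\psi-\phi,\overline{Y_k}\phi\rangle\big].\tag{5}$$

Given $\mathcal B_k$, the functions $Z_b$ are independent and centered. Since $\mathbb E|\mathcal B_k|=t_{v_k}/(Ht_o)$, Lemma A.3 gives
$$\mathbb E|Y_k(x)|^2=\frac{Ht_o}{t_{v_k}}\,\mathbb E|Z_{v_k}(x)|^2\le2e^2H\sigma^2t_o=4D^2.\tag{6}$$

Let $Y=\sum_{k\ge1}Y_k$. In $L^2$ of the root process and $\tau$, define
$$a_\psi=\tfrac1{\sqrt3}\big(\Phi_{\tau m}(\psi),\ \Phi_{m+\tau Z_o}(\psi),\ \Phi_{m+Z_o}(\psi)\big),$$
$$W_\phi=-2\sqrt3\,\big(\Phi_{\tau m}(\phi)\otimes m\phi,\ \ \Phi_{m+\tau Z_o}(\phi)\otimes\overline{Z_o}\phi,\ \ \Phi_{m+Z_o}(\phi)\otimes\overline Y\phi\big).$$
By (5), the terms of (4) outside the final parentheses sum to $\langle a_\psi\otimes(\psi-\phi),W_\phi\rangle$. The unit vector $a_\psi$ is the same for every leaf. By (6) and Lemma A.3, $\|W_\phi\|=O((L+H)D)$.

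**The error terms.** Let $S^{(j)}$ be the variable $S_{v_j}$ belonging to $Z^{(j)}$. For $z'=z_k+\tau Z^{(k)}$, conditioning on the genealogies and multipliers gives
$$\mathbb Ee^{-(\operatorname{Re}z'(x)-m)/D}\le\mathbb Ee^{\lambda\sum_jS^{(j)}}\le e.$$
Hence $\Pr[\operatorname{Re}z'(x)<0]\le e^{1-4L}$. Also,
$$\mathbb E|Z^{(k)}(x)|^4\le8\sigma^4\,\mathbb E(S^{(k)})^2=O(\sigma^4/\lambda^2)=O(D^4).$$
Cauchy–Schwarz and Lemma A.2 give $\gamma_2(\mathrm{err}_k)=O(De^{-L})$.

**The terminal term.** Each $Z^{(k)}$ contains the term $\xi_kX_{v_k}$ of its founding particle. Integrating out the variables $\operatorname{Im}\xi_k$ gives
$$\mathbb EK(z_H)=e^{-\sigma^2\|\delta\|^2/2}\,\mathbb EK(z''),\qquad\delta_k=\sum_xX_{v_k}(x)(\psi_x^2-\phi_x^2),$$
where $z''=z_H-i\sum_k(\operatorname{Im}\xi_k)X_{v_k}$. The kernel $\mathbb EK(z'')$ has norm at most $1$.

Split $\delta$ into its components parallel and orthogonal to the all-ones vector. The orthogonal component contributes a Gaussian kernel, of norm at most $1$. For the parallel component, write
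$$\sum_k\delta_k=G_v(\psi)-G_v(\phi)=\eta+A_\psi+B_\phi,$$
with $A_\psi=G_v(\psi)-\theta-\eta\ge0$ and $B_\phi=\theta-G_v(\phi)\ge0$. For $c=\sigma^2/(2H)$, its contribution is
$$e^{-c\eta^2}\cdot e^{-2c\eta A_\psi}\cdot e^{-2c\eta B_\phi}\cdot e^{-c(A_\psi+B_\phi)^2}.$$
The last factor is a Gaussian kernel in $A_\psi$ and $-B_\phi$. Therefore $\gamma_2(\mathbb EK(z_H))\le e^{-c\eta^2}=e^{-L}$.

**Combining the leaves.** For each leaf, the parenthesized remainder in (4) has norm $O((1+HD)e^{-L})$. This is below $1/(10\sqrt M)$ when $C$ is large. Choose factorizations whose $\psi$-vectors have norm at most $1$, and let $b_\psi$ be the direct sum of these $M$ vectors divided by $\sqrt M$. Let $w_\phi$ be $\sqrt M$ times the $\phi$-vector, placed in the summand of its leaf. Then (2) holds with $R=O((L+H)D)$, and Lemma A.1 completes the proof. ∎

### A.5. Upper bound (Theorem 4.2)

Write $\mathcal C=\mathcal C(\mathcal U,\varepsilon)$, so $1/\varepsilon\le\mathcal C\le1/\varepsilon^2$. The condition in Step 1 holds at $k=0$ and is monotone in $k$. It gives
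$$2^{-J}\ge\varepsilon,\qquad M\le\varepsilon^{-4},\qquad 2^{-k}N(2^{-k})^{1/4}\le\varepsilon\,\mathcal C\quad(k\le J).$$
Its failure at $J+1$ gives $(2^{-J-1}/\varepsilon)^2\le\mathcal C$. This uses the definition of $\mathcal C$ when $2^{-J-1}\ge\varepsilon$, and is trivial otherwise.

The differences sampled in Step 3 are bounded by $2^{-J}$. By Hoeffding's inequality, $O(\mathcal C\log(2N(\varepsilon/4)))$ samples suffice with probability $0.9$.

On level $k$ we may take $r_v=2^{1-k}$. Minkowski's inequality, applied to (1) one level at a time, gives
$$t_o\le\sum_{k\le J}\Big(\sum_{v\text{ on level }k}r_v^4\Big)^{1/2}\le4H\varepsilon^2\mathcal C^2.$$
Set $\eta=\varepsilon/(4\lceil\log_2M\rceil+8)$. Each tree test then costs $\mathcal C\operatorname{polylog}(1/\varepsilon)$ queries, including on any pruned tree. Repeat each of the $O(\log(1/\varepsilon))$ tests so that, with probability $0.9$, none errs on its promise.

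Acceptance implies $\min G_v<\theta+\eta$, and rejection implies $\min G_v>\theta$. Bisection therefore finds $\theta$ with $\theta-2\eta\le\min G_v\le\theta$. Next, test half of the remaining leaves at $\theta$. On acceptance, keep that half and increase $\theta$ by $\eta$. Otherwise, keep the other half. The final leaf's value and the final $\theta$ are both within $\varepsilon/4$ of $\min G_v$.

Sampling changes each net value by at most $\varepsilon/8$, and discretization changes the minimum by at most $\varepsilon/4$. Both outputs are thus $\varepsilon$-accurate. ∎

### A.6. Lower bound (Theorem 4.2)

Let $x$ be an $n\times N$ sign matrix, where a query reads one row $x_a$. Under $\mathcal D_0$, the entries are independent and uniform. Under $\mathcal D_i$, the entries in column $i$ instead have mean $\alpha$.

**Lemma A.4.** *Let $\alpha$ be at most a small absolute constant, $N\le\alpha^{-4}$ and $n=\lceil\alpha^{-3}\rceil$. Suppose that a $q$-query algorithm rejects under $\mathcal D_0$ and accepts under each $\mathcal D_i$, with error at most $1/100$. Then $q=\Omega\big(N^{1/4}/(\alpha\log(1/\alpha))\big)$.*

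*Proof.* We may assume $1\le q\le1/(40\alpha^2\log(1/\alpha))$, since a larger $q$ already satisfies the claim. Below, $C$ denotes absolute constants.

**Progress measure.** View the algorithm's state as a vector-valued function $\Psi(x)$. Under $\mathcal D_0$, it has the orthogonal decomposition $\Psi=\sum_A\Psi_A(x_A)$, where $\Psi_A$ is centered in each row of $A$. Only sets with $|A|\le q$ occur. Put
$$\ell_i(x_A)=\prod_{a\in A}(1+\alpha x_{ai}),\qquad h(\ell)=\min\{1,2/\sqrt\ell\},$$
$$\mathsf G_i\Psi=\sum_A\mathsf C_{i,A}\big[h(\ell_i(x_A))\,\Psi_A\big],$$
where the projection $\mathsf C_{i,A}$ centers each row of $A$ under $\mathcal D_i$. The summands are orthogonal under $\mathcal D_i$, and $\ell h(\ell)^2\le4$. Hence $\mathsf G_i:L^2(\mathcal D_0)\to L^2(\mathcal D_i)$ has norm at most $2$.

Let $p=\frac1N\sum_i\langle\Psi,\mathsf G_i\Psi\rangle_{\mathcal D_i}$. Initially $p=1$. Input-independent operators commute with $\mathsf G_i$, so only queries change $p$. Splitting the final state into its accepting and rejecting parts gives $|p|\le2(1/10+1/10)=2/5$. A query $O$ changes $p$ by at most
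$$\Big(\frac1N\sum_i\|[\mathsf G_i,O]\Psi\|^2_{\mathcal D_i}\Big)^{1/2}.\tag{7}$$

**One query.** In the phase basis, $O$ multiplies the component $\Psi^{a,\omega}$ by a character $\omega(x_a)$. Write this component as $\sum_{B\not\ni a}F_B$, where $F_B=\Psi^{a,\omega}_B+\Psi^{a,\omega}_{B\cup\{a\}}$. Multiplication by $\omega$ preserves this decomposition.

We have $\mathsf G_iF_B=\mathsf C_{i,B}\,T_{\ell_i(x_B)}F_B$, where the following operator acts on row $a$ alone:
$$T_\ell F=h(\ell)\,\mathbb E_0F+(I-\mathbb E_i)\big[h(\ell(1+\alpha x_{ai}))(F-\mathbb E_0F)\big].$$
Here $\mathbb E_0$ and $\mathbb E_i$ average that row under $\mathcal D_0$ and $\mathcal D_i$.

Put $\hat F(i)=\mathbb E_0[x_{ai}F]$ and $TF=F-\alpha\hat F(i)$. Then
$$(T_\ell-h(\ell)T)F=(I-\mathbb E_i)\big[\big(h(\ell(1+\alpha x_{ai}))-h(\ell)\big)(F-\mathbb E_0F)\big].$$
This vanishes for $\ell\le2$ and always has norm at most $C\alpha h(\ell)\|F\|$. The two single-row norms agree up to a constant. Moreover,
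$$[T,\omega]F=\alpha\big(\omega\hat F(i)-\widehat{\omega F}(i)\big).$$
Using $\ell h(\ell)^2\le4$, we obtain
$$\ell\,\|[T_\ell,\omega]F\|^2\le C\alpha^2\Big(\|\hat F(i)\|^2+\|\widehat{\omega F}(i)\|^2+\mathbf 1[\ell>2]\,\|F\|^2\Big).$$

Different triples $(a,\omega,B)$ contribute orthogonally to the commutator, and $\mathsf C_{i,B}$ is a contraction. Changing the law of $x_B$ from $\mathcal D_i$ to $\mathcal D_0$ supplies the factor $\ell_i(x_B)$. Summing over $i$ with Bessel's inequality gives
$$\sum_i\|[\mathsf G_i,O]\Psi\|^2_{\mathcal D_i}\le C\alpha^2\sum_{a,\omega,B}\mathbb E_{\mathcal D_0}\big[(2+k(x_B))\|F_B\|^2\big],\tag{8}$$
where $k(x_B)=\#\{i:\ell_i(x_B)>2\}$ and $\sum_{a,\omega,B}\mathbb E_{\mathcal D_0}\|F_B\|^2=1$.

**Few columns have a large likelihood ratio.** The event $\ell_i(x_B)>2$ requires $\alpha\sum_{a\in B}x_{ai}>\log2$. For $|B|\le q$, its probability is at most $e^{-1/(5q\alpha^2)}$. Independence of the columns and our bound on $q$ give, for each integer $j\ge1$,
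$$\Pr[k(x_B)\ge j]\le\big(Ne^{-1/(5q\alpha^2)}\big)^j\le e^{-j/(10q\alpha^2)}.$$

Each centering at most doubles the supremum norm, so $\sum_\omega\|F_B(x)\|^2\le4^q$ pointwise. There are at most $n(n+1)^q$ relevant pairs $(a,B)$. The events $k(x_B)\ge j$ therefore contribute at most
$$(N+2)\,n(n+1)^q4^q\,e^{-j/(10q\alpha^2)}$$
to the sum in (8). This is at most $1$ for $j=\lceil Cq^2\alpha^2\log(1/\alpha)\rceil$.

Summing (7) over the queries now yields
$$\frac35\le Cq\alpha\sqrt{\frac{1+q^2\alpha^2\log(1/\alpha)}{N}}.$$
Thus $q\alpha=\Omega\big((N/\log(1/\alpha))^{1/4}\big)$, which implies the claim. ∎

**Embedding in the uncertainty set.** Fix $r\in[\varepsilon,1]$ and put $\alpha=9\varepsilon/r$. If $\alpha$ exceeds a small absolute constant, this scale contributes $O(1)$ to $\mathcal C$, and the trivial bound $Q\ge1$ suffices.

Otherwise, let $N=\min\{N(r),\lfloor\alpha^{-4}\rfloor\}$. A maximal set with pairwise distances greater than $r$ is an $r$-net, so it contains $N$ points $u_1,\dots,u_N$. On $\mathcal X=[n]\times\{\pm1\}^N$, define
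$$f(u,(a,y))=\tfrac12-\sum_iy_i\big(r/2-\rho(u,u_i)\big)_+.$$
The bumps have disjoint supports, so $f\in[0,1]$. Each bump is 1-Lipschitz. If $u,u'$ lie in different bumps $i,j$, then
$$|f(u,\cdot)-f(u',\cdot)|\le r-\rho(u,u_i)-\rho(u',u_j)\le\rho(u,u').$$
Hence $f$ satisfies Definition 3.1.

Let $P$ be uniform on the pairs $(a,x_a)$. A call to $U_P$ takes $O(1)$ row queries. By Hoeffding's inequality, all column means are within $\alpha/4$ of their expectations with probability at least $199/200$. On this event, $g^*\ge\frac12-r\alpha/8$ under $\mathcal D_0$, whereas $g^*\le\frac12-3r\alpha/8$ under $\mathcal D_i$.

The gap is $9\varepsilon/4>2\varepsilon$, so the median of constantly many backup estimates meets the hypothesis of Lemma A.4. Consequently,
$$Q(\mathcal U,\varepsilon)=\Omega\Big(\frac{\min\{rN(r)^{1/4}/\varepsilon,\ r^2/\varepsilon^2\}}{\log(1/\varepsilon)}\Big).$$
Taking the supremum over $r$ completes the proof of Theorem 4.2. ∎
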